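\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\cF}{\mathscr F}
\newcommand{\cG}{\mathscr G}
\newcommand{\cH}{\mathscr H}
\newcommand{\cK}{\mathscr K}
\newcommand{\cQ}{\mathscr Q}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\bg}{\bar\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\HS}{\mathrm{HS}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title[A sine law for the value of a noisy signal]{A sine law for the value of a noisy signal of future stock prices in Kyle's model}
\author{Claude}
\date{Autonomous unpublished manuscript}

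\begin{abstract}
A risk-neutral insider sees one Brownian driver of a Bachelier stock $\Delta$ time units early. This signal has correlation $\gamma>0$ with the stock and stays secret for a further time $\delta>0$. She pays linear temporary price impact and trades with competitive market makers. We show that her equilibrium profit is the fraction $\sin\left(\min\{\frac\gamma\pi\log R,\frac\pi2\}\right)$ of the profit of Kyle's fully informed insider, up to a relative error $O(1/\log R)$ which is uniform in all parameters. Here $R\ge2$ is the ratio of $\min\{\Delta,\delta\}$ to a time scale proportional to the temporary impact. As this impact vanishes, every such noisy signal becomes as valuable as a perfect one. Without secrecy ($\delta=0$) the limiting fraction is only $\gamma$. For short look-ahead, the leading term extends to all square-integrable payoffs determined by public news.
\end{abstract}
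\maketitle

\begin{description}
\item[Mathematical Subject Classification (2020)] 91G15, 91B44, 60G15
\item[Keywords] noisy price signals, Kyle equilibrium, value of information, temporary price impact, triangular truncation
\end{description}

\section{Introduction}\label{sec:1}

Forecasts of stock prices are mostly noise, and it is costly to improve them. How the value of a forecast depends on its accuracy is therefore a basic question for those who trade on it and for those who trade against it.

Bank and Dolinsky \cite{BD} answer this question when prices are exogenous. Their stock is driven by $\gamma W'+\sqrt{1-\gamma^2}\,W$, and their investor sees $W'$ in advance, pays temporary price impact and has exponential utility. Over long horizons the value of her signal is roughly proportional to $\gamma^2/(1+\sqrt{1-\gamma^2})$. Weak signals are thus worth very little, and returns to accuracy are increasing. But prices in this model never learn from the investor's orders. Bank, Dolinsky and R\'asonyi \cite{BDR}, who treat the noiseless case, point to the equilibrium of Kyle \cite{Kyle} as the economically preferable framework. They also note that its known versions do not cover the infinite-dimensional information of an investor who keeps peeking ahead.

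This paper values the noisy signal of \cite{BD} in Kyle equilibrium, for an insider who is risk neutral as in \cite{Kyle}. The answer is very different. Let $\sigma$ be the volatility of the stock, $\nu$ that of noise trading, and $\Lambda$ the temporary impact. Suppose that each increment of the signal is seen $\Delta$ time units before it affects the stock and is published $\delta\in(0,\infty]$ time units afterwards. We prove that the equilibrium profit over $[0,T]$, $T\ge\Delta$, is
\begin{equation}\label{eq:intro}
\sigma\nu T\,\sin\Big(\frac\gamma\pi\log R\wedge\frac\pi2\Big)\Big(1+O\Big(\frac1{\log R}\Big)\Big),
\qquad R=\frac{\gamma\sigma(\Delta\wedge\delta)}{\Lambda\nu},
\end{equation}
with an absolute implied constant, whenever $R\ge2$. The prefactor $\sigma\nu T$ is what Kyle's insider earns when she knows the terminal value from the start, pays no costs and faces no public news. For every fixed $\gamma>0$, our insider earns this same amount as $\Lambda\downarrow0$. Secrecy is essential: for $\delta=0$ the limit is $\gamma\sigma\nu T$, although the published part of the signal says nothing about future returns. We also show that, below saturation, the profit is collected on all time scales at once, and we extend the leading term of \eqref{eq:intro} to non-Gaussian payoffs when $\Delta$ is small.

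The closest economic precursor is Brunnermeier \cite{Bru}. In a model with one announcement, he shows that a trader with a noisy early signal profits a second time after the announcement, because she alone knows how far her own trades have moved the price. Formula \eqref{eq:intro} shows that under a continuous flow of news this effect accumulates over time scales until the noise no longer matters. Flows of long-lived private information are studied in \cite{BP}, and an infinitesimal lead over public news in \cite{FHR}. Quadratic costs enter the continuous-time model of \cite{Kyle,Back} in \cite{BaDo,Cetin}, where private information is static. We use the weak formulation of Qiao and Zhang \cite{QZ}.

Our proof first identifies the equilibrium with the maximizer of a concave functional. This preparatory step follows a known line of thought. It goes back to the variational view of Rochet and Vila \cite{RV} and to the transport and entropy formulations in \cite{BCEL,Cetin,AC,ENV}. The main work is the analysis of the resulting extremal problem, in which the insider's profit is a matrix element of the triangular truncation of a contraction. Triangular truncation is unbounded \cite{KP}, and on $n\times n$ matrices its norm grows like $\frac1\pi\log n$ \cite{ACN}. This explains the logarithm and the constant in \eqref{eq:intro}. The sine appears because the operator and its truncation have to satisfy a joint norm constraint. We obtain the lower bound by mapping a strip into an ellipse, and the upper bound from a differential inequality across time scales.

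Section~\ref{sec:2} sets up the model. Section~\ref{sec:3} states and discusses the results, and Section~\ref{sec:4} proves them.

\section{Problem formulation}\label{sec:2}

Fix a horizon $T>0$ and let $W'$, $W$ be independent Brownian motions. For $\gamma\in(0,1]$ and $\bg:=\sqrt{1-\gamma^2}$, the processes
\[
N:=\gamma W'+\bg W,\qquad N':=\bg W'-\gamma W
\]
are again independent Brownian motions. The stock's fundamental value
\[
S_t=S_0+\sigma N_t,\qquad t\in[0,T],
\]
with $\sigma>0$, is publicly observed. We allow for further public news in the form of an independent, possibly multidimensional Brownian motion $B$, and we write $X:=(W',W,B)$. At time $T$ the traded asset pays a square-integrable amount $v$ which is a function of the paths of $N$ and $B$. The main case is $v=S_T$.

As in \cite{BD}, the insider knows at time $t$ the signal $W'$ up to time $\tau(t)$, where $\tau:[0,T]\to[0,T]$ is deterministic, nondecreasing and right-continuous with $\tau(t)\ge t$. The individual drivers are published with a lag $\delta\in[0,\infty]$; the case $\delta=\infty$ means that they never are. Everybody sees the aggregate order flow $Y$. The filtrations of the insider and of the market makers are thus
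\begin{align*}
\cG_t&:=\sigma(W_s,B_s,Y_s:s\le t)\vee\sigma(W'_s:s\le\tau(t)),\\
\cF_t&:=\sigma(N_s,B_s,Y_s:s\le t)\vee\sigma(W'_s,W_s:s\le t-\delta).
\end{align*}
We also need $\cH_t:=\sigma(X)\vee\sigma(Y_s:s\le t)$. We work on the path space of $(X,Y)$ with the reference measure $\PP$ under which $Y/\nu$ is a Brownian motion independent of $X$, where $\nu>0$. All filtrations are completed under $\PP$.

A \emph{strategy} is a $\cG$-progressive turnover rate $\phi$ with $\int_0^T\phi_t^2dt<\infty$ a.s.\ such that
\[
M^\phi_t:=\exp\Big(\frac1{\nu^2}\int_0^t\phi_s\,dY_s-\frac1{2\nu^2}\int_0^t\phi_s^2\,ds\Big)
\]
is a martingale and $\E^\phi\int_0^T\phi_t^2dt<\infty$ under $d\PP^\phi:=M^\phi_T\,d\PP$. By Girsanov's theorem in the filtration $\cH$, the law of $X$ is the same under $\PP^\phi$ as under $\PP$, and
\[
Y_t=Z_t+\int_0^t\phi_s\,ds,
\]
where $Z/\nu$ is a $(\PP^\phi,\cH)$-Brownian motion. The process $Z$ is independent of $X$ and describes the noise traders' orders.

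A \emph{pricing rule} is an $\cF$-progressive process $P$. The insider's orders are executed at $P_t+\frac\Lambda2\phi_t$, where $\Lambda>0$. We call $\phi$ \emph{admissible} for $P$ if $\E^\phi\int_0^T|P_t\phi_t|dt<\infty$. Its expected profit is then
\[
\Pi(\phi,P):=\E^\phi\int_0^T\Big((v-P_t)\phi_t-\frac\Lambda2\phi_t^2\Big)dt.
\]
Let $P^\phi_t:=\E^\phi[v\,|\,\cF_t]$. An \emph{equilibrium} is a pair $(\phi,P)$ such that $P=P^\phi$ and $\phi$ maximizes $\Pi(\cdot,P)$ over the strategies admissible for $P$. No linear or Markovian structure is imposed.

\begin{Proposition}\label{prop:eq}
There is an equilibrium $(\phi^*,P^*)$, unique up to $dt\otimes\PP$-null sets.
\end{Proposition}

We write $\E^*$ for the equilibrium expectation and put
\[
\Pi^*:=\Pi(\phi^*,P^*),\qquad
\bar\lambda:=\frac{\E^*\langle P^*,Y\rangle_T}{\nu^2T}.
\]
So $\Pi^*$ is the value of the signal, and $\bar\lambda$ is the time average of Kyle's lambda, the instantaneous response of the price to orders.

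\section{Main results and their economic interpretation}\label{sec:3}

For $\Delta\in(0,T]$, consider the periodic and the continual probing schedules of \cite{BD},
\[
\tau^p(t):=\big((\lfloor t/\Delta\rfloor+1)\Delta\big)\wedge T,\qquad
\tau^c(t):=(t+\Delta)\wedge T.
\]
For $\delta>0$, put
\begin{equation}\label{eq:param}
D:=\Delta\wedge\delta,\quad h_0:=\frac{\Lambda\nu}{\gamma\sigma},\quad R:=\frac D{h_0},\quad
x:=\frac\gamma\pi\log R,\quad \Theta:=\sin\Big(x\wedge\frac\pi2\Big).
\end{equation}
To see on which time scales the profit is earned, we use the markout curve
\[
m(h):=\frac1{\sigma\nu T}\,\E^*\int_0^T\phi^*_t\Big(\int_t^Te^{-(s-t)/h}\,dS_s\Big)dt,\qquad h>0.
\]
It measures the insider's gain from those moves of $S$ which follow a trade within a time of order $h$. Throughout, $C$ denotes an absolute constant which may change from line to line.

\begin{Theorem}\label{thm:1}
Let $v=S_T$, $\delta>0$, $\tau^p\le\tau\le\tau^c$ and $R\ge2$. Then
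\begin{equation}\label{eq:law}
\Big|\frac{\Pi^*}{\sigma\nu T\,\Theta}-1\Big|+\Big|\frac{\nu\bar\lambda}{\sigma\,\Theta}-1\Big|\le\frac C{\log R}.
\end{equation}
If $x<\pi/2$, then in addition
\begin{equation}\label{eq:markout}
\Big|m(h)-\sin\Big(\frac\gamma\pi\log\frac h{h_0}\Big)\Big|\le\frac{C\gamma}{\cos x},\qquad h\in[h_0,D].
\end{equation}
\end{Theorem}

The limit of vanishing costs can be found for every schedule. We write $|U|$ for the Lebesgue measure of a set $U$.

\begin{Theorem}\label{thm:2}
Let $v=S_T$, fix all parameters except $\Lambda$, and put $U:=\{t:\tau(t)>t\}$. Then
\begin{equation}\label{eq:dich}
\lim_{\Lambda\downarrow0}\Pi^*=
\begin{cases}\sigma\nu|U|&\text{if }\delta>0,\\ \gamma\sigma\nu|U|&\text{if }\delta=0.\end{cases}
\end{equation}
If $\delta>0$ and $|U|=T$, then, as $\Lambda\downarrow0$,
\begin{gather}
\E^*\Big\langle P^*-\frac\sigma\nu Y\Big\rangle_T\to0,\label{eq:price}\\
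\E^*\int_0^T\phi^*_t(W'_T-W'_t)\,dt\to\frac{\nu T}\gamma,\qquad
\E^*\int_0^T\phi^*_tW'_t\,dt\to-(1-\gamma^2)\frac{\nu T}\gamma.\label{eq:rumor}
\end{gather}
\end{Theorem}

A general payoff has an It\^o representation
\begin{equation}\label{eq:ito}
v=\E[v]+\int_0^T\sigma_t\,dN_t+\int_0^T\beta_t\cdot dB_t
\end{equation}
in the filtration of $(N,B)$. This covers Black--Scholes and Brownian stochastic volatility models with square-integrable prices, and options written on them.

\begin{Theorem}\label{thm:3}
Fix $T$, $\nu$ and a payoff \eqref{eq:ito}, and use $\sigma=1$ in \eqref{eq:param}. Along every sequence of parameters $(\gamma,\Lambda,\Delta,\delta,\tau)$ with $\delta>0$, $\tau^p\le\tau\le\tau^c$, $\Delta\to0$ and $R\to\infty$,
\[
\Pi^*-\Theta\,\nu\,\E\int_0^T|\sigma_t|\,dt\longrightarrow0.
\]
\end{Theorem}

We add some comments on the economics of these results. First, they reverse the incentive to improve a signal. If prices were fixed at $P=S$, our insider would earn $\frac{\gamma^2\sigma^2}{2\Lambda}\int_0^T(\tau(t)-t)dt$, which is convex in $\gamma$ like the value in \cite{BD}. In equilibrium, accuracy has no leading-order value once $\gamma\log R$ exceeds $\pi^2/2$. Below this threshold, a loss of accuracy can be offset by access to a wider range of time scales. The range needed for saturation is large: it is $R=e^{\pi^2/(2\gamma)}$, about $10^3$ for $\gamma=0.7$ and about $10^7$ for $\gamma=0.3$.

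Second, \eqref{eq:rumor} shows how the profit is made. Ahead of the news the insider buys $\nu/\gamma$ shares per unit of signal, so she trades \emph{more} on a weaker signal. Afterwards she sells the fraction $1-\gamma^2$ of them. This is the reversal found in \cite{Bru}. By \eqref{eq:markout}, for a weak signal below saturation no single horizon accounts for the profit. To leading order, each doubling of the horizon between $h_0$ and $D$ adds the same angle $\frac\gamma\pi\log2$.

Third, \eqref{eq:price} says that in the limit all price variance is attributed to order flow, and none to the direct response to public news. A large share of order flow in price variance therefore need not indicate accurate private information.

Finally, we can answer three natural questions.
\begin{enumerate}
\item[(i)] \emph{Does publishing the signal protect noise traders?} Their expected loss is $\bar\lambda\nu^2T$. By Theorem~\ref{thm:1}, a publication lag $\delta\ge\Delta$ does not reduce this loss at leading order, and a shorter lag enters only through its logarithm.
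\item[(ii)] \emph{Is continual probing better than periodic probing?} Not at leading order in $R$, since \eqref{eq:law} holds for both.
\item[(iii)] \emph{Which correlation does matter?} Take $v=\sigma(\varrho N_T+\sqrt{1-\varrho^2}\,B^1_T)$ with $\varrho\in[0,1]$, and fix $\gamma$. The signal has correlation $\gamma\varrho$ with this stock, and the limit in Theorem~\ref{thm:3} is $\varrho\sigma\nu T$. Now $\gamma N$ is the best estimate of $W'$ from the public news $(N,B)$. So the signal is worth as much as perfect foresight of this public estimate of it.
\end{enumerate}
All of this concerns a single risk-neutral insider. We do not treat equilibria with the exponential utility of \cite{BD}.

\section{Proofs}\label{sec:4}

In Section~\ref{sec:concave} we characterize the equilibrium by a concave problem over measures. In Section~\ref{sec:kernel} we reduce this problem, for $v=S_T$, to one over deterministic kernels. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the two main estimates. They are combined in Section~\ref{sec:finish} to prove Theorems~\ref{thm:1} and~\ref{thm:2}, and in Section~\ref{sec:general} to prove Theorem~\ref{thm:3}.

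\subsection{Reduction to a concave problem}\label{sec:concave}

Write $\Ent(\QQ)$ for the entropy of $\QQ$ relative to $\PP$. We use two standard consequences of Girsanov's theorem; see \cite{Fol,Leh}. Whenever $M^\phi$ is a martingale,
\begin{equation}\label{eq:ent}
\Ent(\PP^\phi)=\frac1{2\nu^2}\,\E^\phi\int_0^T\phi_t^2\,dt\in[0,\infty].
\end{equation}
Moreover, if $Z/\nu$ is a Brownian motion in some filtration and $\eta$ is progressive, then the law of $Z+\int_0^\cdot\eta_t\,dt$ has entropy at most $\frac1{2\nu^2}\E\int_0^T\eta_t^2dt$ relative to the law of $Z$.

Let $\cQ$ be the set of probability measures $\QQ$ with $\Ent(\QQ)<\infty$ such that
\begin{enumerate}
\item[(a)] $M_t:=\E[d\QQ/d\PP\,|\,\cH_t]$ is $\cG_t$-measurable for all $t$, and $M_0=1$;
\item[(b)] $Y/\nu$ is a $(\QQ,\cF)$-Brownian motion.
\end{enumerate}
Since $X$ and $Y$ are independent under $\PP$, condition (a) is equivalent to
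\begin{enumerate}
\item[(a$'$)] $X$ has the same law as under $\PP$ and, for all $t$, the increments of $(W,B)$ after $t$ and of $W'$ after $\tau(t)$ are jointly $\QQ$-independent of $\cG_t$.
\end{enumerate}
Define
\[
\Psi(\QQ):=\E_\QQ[vY_T]-\Lambda\nu^2\Ent(\QQ),\qquad \Psi^*:=\sup_{\QQ\in\cQ}\Psi(\QQ).
\]
For a strategy $\phi$, let $\bar\phi_t$ be a progressive version of $\E^\phi[\phi_t\,|\,\cF_t]$. Then $\PP^\phi\in\cQ$ if and only if $\bar\phi=0$. In this case $\E^\phi[P_t\phi_t]=0$ for a.e.\ $t$, and $\E^\phi[vZ_T]=0$ together with \eqref{eq:ent} gives
\begin{equation}\label{eq:incons}
\Pi(\phi,P)=\Psi(\PP^\phi)\quad\text{whenever $\phi$ is admissible for $P$.}
\end{equation}

\begin{Lemma}\label{lem:max}
The functional $\Psi$ has a unique maximizer $\QQ^*$ in $\cQ$, and $\QQ^*=\PP^{\phi^*}$ for a strategy $\phi^*$. Moreover, every strategy $\phi$ satisfies
\begin{equation}\label{eq:proj}
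\Pi(\phi,P^\phi)\le\Psi^*-\frac\Lambda2\,\E^\phi\int_0^T\bar\phi_t^2\,dt.
\end{equation}
\end{Lemma}

\begin{proof}
The set $\cQ$ is convex and contains $\PP$. The laws of $v$ and of $Y$ do not depend on $\QQ\in\cQ$, so $vY_T$ is integrable uniformly over $\cQ$. Hence $\E_\QQ[vY_T]$ is bounded on $\cQ$ and continuous under weak $L^1$-convergence of densities. Conditions (a) and (b) are preserved under this convergence. Entropy is strictly convex and has weakly compact sublevel sets. So there is a unique maximizer $\QQ^*$, with density process $M^*$.

By convexity,
\[
\Ent\big((1-\eps)\QQ^*+\eps\PP\big)\le(1-\eps)\Ent(\QQ^*)+\PP(M^*_T=0)\,\eps\log\eps.
\]
For small $\eps$ this contradicts optimality unless $M^*_T>0$ a.s. Martingale representation in $\cH$ now gives $M^*=M^{\phi^*}$ with $\phi^*_t\,dt=d\langle M^*,Y\rangle_t/M^*_t$. By (a) and \eqref{eq:ent}, $\phi^*$ is a strategy.

Given a strategy $\phi$, put $\eta:=\phi-\bar\phi$ and
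\[
\tilde Y:=Y-\int_0^\cdot\bar\phi_t\,dt=Z+\int_0^\cdot\eta_t\,dt.
\]
Let $\QQ$ be the law of $(X,\tilde Y)$ under $\PP^\phi$. It satisfies (a$'$) because $\PP^\phi$ does and $\tilde Y$ is $\cG$-adapted. It satisfies (b) because $\tilde Y$ is a continuous $(\PP^\phi,\cF)$-martingale with bracket $\nu^2t$. The entropy bound above, applied conditionally on $X$, gives $2\nu^2\Ent(\QQ)\le\E^\phi\int_0^T\eta_t^2dt$. Therefore
\[
\Psi^*\ge\Psi(\QQ)\ge\E^\phi\int_0^T\Big(v\eta_t-\frac\Lambda2\eta_t^2\Big)dt.
\]
This is \eqref{eq:proj}, since $\E^\phi[(v-P^\phi_t)\phi_t]=\E^\phi[v\eta_t]$ and $\E^\phi[\phi_t^2]=\E^\phi[\eta_t^2]+\E^\phi[\bar\phi_t^2]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eq}]
Put $P^*:=P^{\phi^*}$, so that $\Pi(\phi^*,P^*)=\Psi^*$ by \eqref{eq:incons}. Let $\phi$ be admissible for $P^*$. For $\eps\in(0,1)$, the mixture $(1-\eps)\QQ^*+\eps\PP^\phi$ is induced by the strategy
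\[
\phi^\eps:=\frac{(1-\eps)M^*\phi^*+\eps M^\phi\phi}{(1-\eps)M^*+\eps M^\phi}.
\]
Its price $P^\eps:=P^{\phi^\eps}$ is square integrable under the mixture, hence under both $\QQ^*$ and $\PP^\phi$. By \eqref{eq:proj}, convexity of the square and \eqref{eq:incons},
\begin{align*}
\Psi^*\ge\Pi(\phi^\eps,P^\eps)&\ge(1-\eps)\Pi(\phi^*,P^\eps)+\eps\Pi(\phi,P^\eps)\\
&=(1-\eps)\Psi^*+\eps\Pi(\phi,P^\eps).
\end{align*}
Thus $\Pi(\phi,P^\eps)\le\Psi^*$. By Bayes' rule, $P^\eps_t$ is a convex combination of $P^*_t$ and $P^\phi_t$. The weight of $P^\phi_t$ tends to zero a.s.\ as $\eps\downarrow0$, because $\QQ^*$ is equivalent to $\PP$. Dominated convergence gives $\Pi(\phi,P^*)\le\Psi^*$. So $(\phi^*,P^*)$ is an equilibrium.

Now let $(\phi,P)$ be any equilibrium, and let $T_n:=\inf\{t:\int_0^tP_s^2ds\ge n\}\wedge T$. The strategy $\phi^*1_{[0,T_n]}$ is admissible for $P$. As $T_n$ is an $\cF$-stopping time and $\E^*[\phi^*_t\,|\,\cF_t]=0$, its profit is
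\[
\E^*\int_0^{T_n}\Big(v\phi^*_t-\frac\Lambda2(\phi^*_t)^2\Big)dt\longrightarrow\Psi^*.
\]
Hence $\Pi(\phi,P)\ge\Psi^*$, and \eqref{eq:proj} forces $\bar\phi=0$. By \eqref{eq:incons}, $\PP^\phi$ maximizes $\Psi$, so $\phi=\phi^*$.
\end{proof}

The proof also shows that
\begin{equation}\label{eq:value}
\Pi^*=\Psi^*,\qquad \bar\lambda\nu^2T=\E^*[vY_T].
\end{equation}
The second identity holds because $P^*$ and $Y$ are square-integrable $(\QQ^*,\cF)$-martingales.

\subsection{Reduction to a deterministic problem}\label{sec:kernel}

Let $J$ be an interval. Consider a law $\QQ$ for the increments of $(N,N',Y)$ on $J$ under which $(N,N')$ and $Y/\nu$ are each standard Brownian motions. Its \emph{covariance operator} $K:L^2(J;\RR^2)\to L^2(J)$ is defined by
\[
\langle f,Kg\rangle=\frac1\nu\,\E_\QQ\Big[\int_Jf\,dY\int_J(g_1\,dN+g_2\,dN')\Big].
\]
It is a contraction by the Cauchy--Schwarz inequality. If $\QQ$ has finite entropy $\Ent(\QQ)$ relative to the product of its two marginals, then $K$ is Hilbert--Schmidt and
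\begin{equation}\label{eq:maxent}
\Ent(\QQ)\ge I(K):=-\frac12\log\det(1-KK^*)\ge\frac12\|K\|_{\HS}^2.
\end{equation}
To see this, take finite orthonormal systems $(f_i)$ and $(g_j)$ and put $A_{ij}:=\langle f_i,Kg_j\rangle$. The vector of the corresponding Wiener integrals is standard normal under the product law. Among laws with given second moments, the centered Gaussian one has the smallest entropy relative to the standard normal law. Hence $\Ent(\QQ)\ge-\frac12\log\det(1-AA^\top)\ge\frac12\sum A_{ij}^2$. So $K$ is Hilbert--Schmidt, and choosing its singular vectors gives \eqref{eq:maxent}.

We write $(K_1(t,s),K_2(t,s))$ for the kernel of $K$; here $t$ is the time of an order and $s$ the time of news. For $\QQ\in\cQ$, conditions (b) and (a$'$) give, almost everywhere,
\begin{equation}\label{eq:constraints}
\begin{aligned}
K_1&=0\ \text{ for }s<t,&\qquad K_2&=0\ \text{ for }s<t-\delta,\\
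\bg K_1&=\gamma K_2\ \text{ for }s>t,&\qquad K_1=K_2&=0\ \text{ for }s>\tau(t).
\end{aligned}
\end{equation}
The first line says that increments of $Y$ are orthogonal to past public news. The second says that they are orthogonal to the increments of $W=\bg N-\gamma N'$ and of $W'$ which the insider has not yet seen; it uses the right-continuity of $\tau$. Let $\cK$ be the set of Hilbert--Schmidt kernels on $[0,T]^2$ with $\|K\|<1$ which satisfy \eqref{eq:constraints}.

\begin{Lemma}\label{lem:kernel}
Every $K\in\cK$ is the covariance operator of a centered Gaussian measure $\QQ_K\in\cQ$ with $\Ent(\QQ_K)=I(K)$. If $v=S_T$, then
\begin{equation}\label{eq:det}
\frac{\Pi^*}{\sigma\nu}=\max_{K\in\cK}\Big\{\iint K_1(t,s)\,ds\,dt-\gamma h_0\,I(K)\Big\}.
\end{equation}
The maximum is attained by the covariance operator $K$ of $\QQ^*$, and for this operator
\begin{equation}\label{eq:lm}
\frac{\nu\bar\lambda}\sigma=\frac1T\iint K_1\,ds\,dt,\qquad m(h)=\frac1T\iint K_1(t,s)\,e^{-(s-t)/h}\,ds\,dt.
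\end{equation}
\end{Lemma}

\begin{proof}
Let $\kappa_j$ be the singular values of $K$. Give the Wiener integrals of the $j$th pair of singular vectors the correlation $\kappa_j$. Let different pairs, the remaining Gaussian coordinates and $B$ be independent. This defines $\QQ_K$, with entropy $-\frac12\sum_j\log(1-\kappa_j^2)=I(K)$. Orthogonality implies independence under $\QQ_K$, so \eqref{eq:constraints} yields (a$'$) and (b).

For $\QQ\in\cQ$ with covariance operator $K$ we have $\E_\QQ[S_TY_T]=\sigma\nu\iint K_1$. Also $\Lambda\nu^2=\sigma\nu\gamma h_0$. So \eqref{eq:det} and the first identity in \eqref{eq:lm} follow from \eqref{eq:value} and \eqref{eq:maxent}. Finally, $Z$ is independent of $X$. Hence, for a.e.\ $t$ and all $g\in L^2$, we have $\E^*[\phi^*_t\int g\,dN]=\nu\int K_1(t,s)g(s)ds$. This gives the formula for $m(h)$.
\end{proof}

For $\gamma<1$, the constraints \eqref{eq:constraints} make $K_1$ equal to $\gamma/\bg$ times the triangular truncation of $K_2$. In what follows, $\hat f(\omega):=\int f(u)e^{i\omega u}du$.

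\subsection{Construction of an almost optimal kernel}\label{sec:lower}

For $R\ge2$ put
\begin{equation}\label{eq:eps}
\eps:=\frac\gamma\pi\wedge\frac\pi{2\log R}.\qquad\text{Then}\quad
\sin(\eps\log R)=\Theta\quad\text{and}\quad\eps\le\frac{\pi\,\Theta}{2\log R}.
\end{equation}

\begin{Lemma}\label{lem:lower}
Let $\gamma\in(0,1]$, let $D,h_0>0$ satisfy $R=D/h_0\ge2$, and let $J$ be an interval of length $\ell\in(0,D]$. There is a kernel $K$ on $J^2$ with $\|K\|<1$, with $K_1=0$ for $s<t$ and $\bg K_1=\gamma K_2$ for $s>t$, such that
\[
\iint K_1\,ds\,dt\ge\Theta\ell-C\eps D,\qquad \gamma h_0\,I(K)\le C\eps\ell.
\]
\end{Lemma}

\begin{proof}
\emph{The kernel.} The function $u^{-1}(e^{-u/D}-e^{-u/h_0})1_{\{u>0\}}$ lies in $L^1\cap L^2$ and has the Fourier transform
\[
L(\omega)=\log\frac{1/h_0-i\omega}{1/D-i\omega}.
\]
Put $r(\omega):=\frac2\pi\arctan\frac1{h_0|\omega|}$. We have $L(0)=\log R$ and
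\begin{equation}\label{eq:L}
\begin{gathered}
0\le\operatorname{Re}L\le\frac12\log\Big(1+\frac1{h_0^2\omega^2}\Big),\qquad|\operatorname{Im}L|\le\frac\pi2r,\\
|L(\omega)-L(0)|\le\log(1+D|\omega|)+\frac\pi2.
\end{gathered}
\end{equation}
Define $p$ and $n$ by
\[
\hat p:=\frac{1-\eps}{\cosh(\pi\eps/2)}\,\sin(\eps L),\qquad n(u):=\frac\bg\gamma\big(p(u)-p(-u)\big).
\]
The power series of the sine expresses $p$ as a series of convolution powers which converges in $L^1\cap L^2$. So $p$ is real and vanishes on $(-\infty,0)$. Put
\[
K(t,s):=\big(p(s-t),\,n(s-t)\big),\qquad t,s\in J.
\]
This kernel satisfies the two linear constraints.

\emph{The norm.} Let $\rho:=|\hat p|^2+|\hat n|^2$. Since $\hat n=2i(\bg/\gamma)\operatorname{Im}\hat p$, we have
\[
\rho\le(\operatorname{Re}\hat p)^2+\frac4{\gamma^2}(\operatorname{Im}\hat p)^2.
\]
Write $\eps L=\xi+i\eta$ and $\theta:=\pi\eps/\gamma\le1$. By \eqref{eq:L}, $|\eta|\le\pi\eps r/2$, and so $\frac2\gamma|\tanh\eta|\le\theta r$. From $\sin(\xi+i\eta)=\cosh\eta\,(\sin\xi+i\cos\xi\tanh\eta)$ we obtain
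\[
\rho\le(1-\eps)^2\big(\sin^2\xi+\theta^2r^2\cos^2\xi\big).
\]
It follows that
\begin{equation}\label{eq:gap}
1-\rho\ge\max\big\{\eps,\ (1-\theta^2r^2)\cos^2\xi\big\}.
\end{equation}
By Plancherel's theorem, $\|K^*f\|^2\le\frac1{2\pi}\int\rho|\hat f|^2d\omega$ for $f\in L^2(J)$. In particular, $\|K\|<1$.

\emph{The cost.} Apply the last inequality to an orthonormal eigenbasis $(f_j)$ of $KK^*$. Jensen's inequality and Bessel's inequality $\sum_j|\hat f_j(\omega)|^2\le\ell$ give
\[
I(K)=-\frac12\sum_j\log\big(1-\|K^*f_j\|^2\big)\le-\frac\ell{4\pi}\int\log(1-\rho)\,d\omega.
\]
For $h_0|\omega|\le\eps^2$ we use $-\log(1-\rho)\le\log(1/\eps)$. For the other $\omega$, \eqref{eq:L} gives $0\le\xi\le\eps\log(1+\eps^{-2})\le1$. There, by \eqref{eq:gap} and convexity,
\[
-\log(1-\rho)\le2\xi^2-\theta^2\log(1-r^2).
\]
As functions of $w=h_0\omega$, both $\log^2(1+w^{-2})$ and $-\log(1-r^2)$ are integrable over $\RR$ and free of parameters. Hence
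\[
\gamma h_0\,I(K)\le C\gamma\ell\big(\eps^2\log(1/\eps)+\eps^2+\theta^2\big)\le C\eps\ell,
\]
where we used $\gamma\theta^2\le\pi\eps$.

\emph{The gain.} In terms of the Fej\'er probability density,
\[
\iint K_1\,ds\,dt=\int p(u)(\ell-|u|)^+du=\ell\int\hat p\Big(\frac w\ell\Big)\frac{1-\cos w}{\pi w^2}\,dw.
\]
We have $\hat p(0)\ge\Theta-C\eps$. On the strip $|\operatorname{Im}z|\le\pi\eps/2$ we have $|\cos z|\le\cosh(\pi\eps/2)$. So \eqref{eq:L} yields
\[
\Big|\hat p\Big(\frac w\ell\Big)-\hat p(0)\Big|\le\eps\Big(\log(1+|w|)+\log\frac D\ell+\frac\pi2\Big).
\]
Integrating and using $\ell\log(D/\ell)\le D$ completes the proof.
\end{proof}

\subsection{An upper bound across time scales}\label{sec:upper}

\begin{Lemma}\label{lem:upper}
Assume $\gamma\le1/2$, $\delta>0$, $\tau\le\tau^c$, $R\ge2$ and $x\le\pi/2$. Let $J\subset[0,T]$ be an interval and let $K$ be a Hilbert--Schmidt contraction whose kernel on $J^2$ satisfies \eqref{eq:constraints}. Put $z:=h_0\|K\|_{\HS}^2/|J|$ and
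\[
F(y):=\frac1{|J|}\iint K_1(t,s)\,e^{-y(s-t)}\,ds\,dt,\qquad G(\xi):=F\big(h_0^{-1}e^{-\pi\xi/\gamma}\big).
\]
Then, for $0\le\xi_1\le\xi_2\le x$ and $\xi\in[0,x]$,
\begin{align}
|G(\xi_2)-G(\xi_1)|&\le\int_{\xi_1}^{\xi_2}\sqrt{1-G(\zeta)^2}\,d\zeta+C\gamma,\label{eq:ode}\\
|F(0)-G(x)|&\le C\gamma,\label{eq:end}\\
G(\xi)&\le\sin\xi+C\gamma(1+\sqrt z).\label{eq:comp}
\end{align}
\end{Lemma}

\begin{proof}
Extend $K$ by zero and average it along diagonals:
\[
(p,n)(u):=\frac1{|J|}\int_JK(t,t+u)\,dt.
\]
Jensen's inequality gives $\|n\|_{L^2}^2\le z/h_0$. Applying the contraction $K^*$ to the unit vector $|J|^{-1/2}e^{-i\omega t}$ gives
\begin{equation}\label{eq:disc}
|\hat p(\omega)|^2+|\hat n(\omega)|^2\le1,\qquad\omega\in\RR.
\end{equation}
By \eqref{eq:constraints}, $n$ vanishes outside $[-\delta,\Delta]$ and $p=(\gamma/\bg)\,n1_{(0,\infty)}$. For $y>0$, Plancherel's theorem therefore gives two expressions for $F(y)=\int_0^\infty p(u)e^{-yu}du$:
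\begin{equation}\label{eq:two}
F(y)=\int\hat p(\omega)\,\frac{y\,d\omega}{\pi(y^2+\omega^2)}=\frac\gamma{2\pi\bg}\int\frac{\hat n(\omega)}{y+i\omega}\,d\omega.
\end{equation}
The first expression, \eqref{eq:disc} and Jensen's inequality show that $|F|\le1$ and
\begin{equation}\label{eq:poisson}
\int|\hat n(\omega)|\,\frac{y\,d\omega}{\pi(y^2+\omega^2)}\le\sqrt{1-F(y)^2}.
\end{equation}

Let $0<y_1<y_2$. We have
\[
\Big|\frac1{y_1+i\omega}-\frac1{y_2+i\omega}\Big|\le\min\Big\{\frac1{y_1},\frac1{|\omega|},\frac{y_2}{\omega^2}\Big\}.
\]
As $|\hat n|$ is even and at most one, the second expression in \eqref{eq:two} yields
\begin{equation}\label{eq:incr}
|F(y_1)-F(y_2)|\le\frac\gamma{\pi\bg}\Big(2+\int_{y_1}^{y_2}|\hat n(\omega)|\frac{d\omega}\omega\Big).
\end{equation}
Now integrate \eqref{eq:poisson} against $dy/y$ over $[y_1,y_2]$. For $\omega\in[y_1,y_2]$,
\[
\int_{y_1}^{y_2}\frac{2\,dy}{\pi(y^2+\omega^2)}=\frac2{\pi\omega}\Big(\arctan\frac{y_2}\omega-\arctan\frac{y_1}\omega\Big)\ge\frac1\omega-\frac2\pi\Big(\frac1{y_2}+\frac{y_1}{\omega^2}\Big).
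\]
Hence
\[
\int_{y_1}^{y_2}|\hat n(\omega)|\frac{d\omega}\omega\le\int_{y_1}^{y_2}\sqrt{1-F(y)^2}\,\frac{dy}y+\frac4\pi.
\]
Insert this into \eqref{eq:incr} and substitute $y=h_0^{-1}e^{-\pi\zeta/\gamma}$. The result is \eqref{eq:ode} with a factor $1/\bg$ in front of the integral. This factor can be dropped because $(1/\bg-1)x\le C\gamma^2$.

For \eqref{eq:end}, note that $G(x)=F(1/D)$, so that
\[
F(0)-G(x)=\frac\gamma\bg\int n(u)\,\psi(u/D)\,du,\qquad\psi(u):=(1-e^{-u})1_{\{u>0\}}.
\]
For every $\chi$ in the Sobolev space $H^1(\RR)$ we have $\hat\chi\in L^1$, and \eqref{eq:disc} gives
\[
\Big|\int n(u)\chi(u/D)\,du\Big|\le\frac1{2\pi}\|\hat\chi\|_{L^1}.
\]
If $D=\Delta$, use a fixed $\chi\in H^1$ which equals $\psi$ on $(-\infty,1]$. If $D=\delta$, use a fixed $\chi\in H^1$ which equals $1-\psi$ on $[-1,\infty)$, together with $|\int n|=|\hat n(0)|\le1$. In view of the support of $n$, both cases give \eqref{eq:end}.

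Finally, the Cauchy--Schwarz inequality gives $|G(0)|\le(\gamma/\bg)\|n\|_{L^2}\sqrt{h_0/2}\le\gamma\sqrt z$. Suppose $G(\xi)>\sin\xi$. Let $\xi_1$ be the last point in $[0,\xi]$ at which $G\le\sin$, with $\xi_1:=0$ if there is none. Then $G(\xi_1)\le\sin\xi_1+\gamma\sqrt z$, and $\sqrt{1-G^2}\le\cos$ on $(\xi_1,\xi]$. So \eqref{eq:ode} implies \eqref{eq:comp}.
\end{proof}

\subsection{The Bachelier model}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Cut $[0,T]$ at the multiples of $\Delta$ and of $\delta$. This gives at most $3T/D$ intervals. Each has length at most $D$, and in its interior $\tau\ge\tau^p$ is at least its right endpoint. So the direct sum of the kernels from Lemma~\ref{lem:lower} belongs to $\cK$. Since $I$ is additive over direct sums, \eqref{eq:det} and \eqref{eq:lm} give
\begin{equation}\label{eq:sandwich}
\Theta-C\eps\le\frac{\Pi^*}{\sigma\nu T}\le\frac{\nu\bar\lambda}\sigma\le1.
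\end{equation}
By \eqref{eq:eps}, the estimate \eqref{eq:law} follows once we show $\nu\bar\lambda/\sigma\le\Theta+C\eps$. This is clear if $x\ge\pi/2$, because then $\Theta=1$. So let $x<\pi/2$, in which case $\eps=\gamma/\pi$. If $\gamma>1/2$, both this bound and \eqref{eq:markout} are trivial. Indeed, $|m|\le1$ follows from \eqref{eq:disc} and the first identity in \eqref{eq:two}, which hold for every $\gamma$.

For $\gamma\le1/2$, apply Lemma~\ref{lem:upper} to the equilibrium kernel on $J=[0,T]$. By \eqref{eq:lm}, \eqref{eq:end} and \eqref{eq:comp},
\[
\frac{\nu\bar\lambda}\sigma=F(0)\le\sin x+C\gamma(1+\sqrt z).
\]
On the other hand, \eqref{eq:sandwich}, \eqref{eq:det} and \eqref{eq:maxent} give
\[
\sin x-C\gamma\le\frac{\Pi^*}{\sigma\nu T}\le F(0)-\frac{\gamma z}2.
\]
Together these show $z\le C(1+\sqrt z)$, hence $z\le C$. This proves \eqref{eq:law}.

Put $e(\xi):=\sin\xi-G(\xi)$. We now know that $e\ge-C\gamma$ on $[0,x]$ and, by \eqref{eq:end}, that $e(x)\le C\gamma$. Concavity of $g\mapsto\sqrt{1-g^2}$ gives $\sqrt{1-G(\zeta)^2}\le\cos\zeta+e(\zeta)\tan\zeta$. So \eqref{eq:ode} implies
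\[
e(\xi)\le C\gamma+\int_\xi^xe(\zeta)\tan\zeta\,d\zeta,
\]
and Gronwall's lemma yields $e(\xi)\le C\gamma/\cos x$. Since $m(h)=G(\frac\gamma\pi\log\frac h{h_0})$, this is \eqref{eq:markout}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
If $t<s<\tau(t)$, then $\tau(s)\ge\tau(t)>s$, so both $t$ and $s$ belong to $U$. Hence every $K\in\cK$ satisfies
\[
\iint K_1\,ds\,dt=\langle1_U,K_11_U\rangle\le\|K_1\|\,|U|.
\]
We always have $\|K_1\|\le1$. If $\delta=0$, then $K=(\gamma,\bg)K_1/\gamma$, and so $\|K_1\|\le\gamma$. This gives the upper bounds in \eqref{eq:dich}.

Let $\delta>0$. Each $t\in U$ is the left endpoint of arbitrarily short intervals $J\subset[t,\tau(t)]$ with $|J|\le\delta$. By Vitali's covering theorem, finitely many disjoint intervals of this kind cover $U$ up to a set of arbitrarily small measure. On each of them apply Lemma~\ref{lem:lower} with $D=|J|$. The direct sum of these kernels is in $\cK$. As $\Lambda\downarrow0$ we have $\eps\to0$ and eventually $\Theta=1$ on each interval. Thus $\liminf\Pi^*\ge\sigma\nu|U|$.

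For $\delta=0$, drop the condition $|J|\le\delta$ and apply Lemma~\ref{lem:lower} with $(1,\gamma h_0)$ in place of $(\gamma,h_0)$. Its kernel then has the form $(K_1,0)$. The kernel $(\gamma K_1,\bg K_1)$ has the same singular values and satisfies \eqref{eq:constraints} with $\delta=0$. Thus $\liminf\Pi^*\ge\gamma\sigma\nu|U|$.

Finally, let $\delta>0$ and $|U|=T$. Then $\nu\bar\lambda/\sigma\to1$, since this ratio lies between $\Pi^*/(\sigma\nu T)$ and $1$. As $P^*_0=S_0$ and $P^*_T=S_T$,
\[
\E^*\Big\langle P^*-\frac\sigma\nu Y\Big\rangle_T=\sigma^2\,\E^*\Big[\Big(N_T-\frac{Y_T}\nu\Big)^2\Big]=2\sigma^2T\Big(1-\frac{\nu\bar\lambda}\sigma\Big)\to0.
\]
Because $W'=\gamma N+\bg N'$, the first expectation in \eqref{eq:rumor} equals
\[
\nu\iint_{\{s>t\}}(\gamma K_1+\bg K_2)\,ds\,dt=\frac\nu\gamma\iint K_1\,ds\,dt\longrightarrow\frac{\nu T}\gamma.
\]
The two expectations in \eqref{eq:rumor} add up to $\E^*[Y_TW'_T]$, which tends to $\nu\E[N_TW'_T]=\gamma\nu T$. This gives the second limit.
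\end{proof}

\subsection{General payoffs}\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
By \eqref{eq:value}, $\Pi^*$ is Lipschitz in $v\in L^2$ with constant $\nu\sqrt T$. So is $\nu\E\int_0^T|\sigma_t|dt$. We may therefore assume that the integrands in \eqref{eq:ito} are bounded and simple. Thus $\sigma_t=\sigma_i$ on $(t_i,t_{i+1}]$ for a fixed finite partition, and $\sigma_i$ is a function of $(N,B)$ up to time $t_i$. Put $a_i:=\E|\sigma_i|$. Constants in $O(\cdot)$ may now depend on $v$, $\nu$ and $T$.

Under any $\QQ\in\cQ$, the processes $B$ and $Y$ are $\cF$-martingales, and $\langle B,Y\rangle=0$ because $\QQ\ll\PP$. So the $dB$-integral does not contribute to $\E_\QQ[vY_T]$, and
\begin{equation}\label{eq:sum}
\E_\QQ[vY_T]=\sum_i\E_\QQ\big[\sigma_i(N_{t_{i+1}}-N_{t_i})Y_{t_{i+1}}\big].
\end{equation}

\emph{Lower bound.} Cut $[0,T]$ at the points $t_i$ and at the multiples of $\Delta$ and $\delta$. This gives $O(1/D)$ intervals. Let $K\in\cK$ be the direct sum of the corresponding kernels from Lemma~\ref{lem:lower}. With $\sgn0:=1$, the map
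\[
(X,Y)\mapsto\Big(X,\int_0^\cdot\sgn(\sigma_t)\,dY_t\Big)
\]
is an involution which preserves $\PP$ and all three filtrations. So the image $\QQ$ of $\QQ_K$ lies in $\cQ$ and has entropy $I(K)$. Under $\QQ_K$, the increments of $(X,Y)$ over different intervals $[t_i,t_{i+1}]$ are independent. Hence \eqref{eq:sum} gives
\[
\frac{\Psi(\QQ)}\nu=\sum_ia_i\iint_{[t_i,t_{i+1}]^2}K_1\,ds\,dt-\gamma h_0I(K)\ge\Theta\sum_ia_i(t_{i+1}-t_i)-O(\eps).
\]
Since $\eps\to0$ as $R\to\infty$, this is the required lower bound.

\emph{Upper bound.} Let $\Delta$ be so small that $t_i+2\Delta<t_{i+1}$ for all $i$. Put $r_i:=t_i+\Delta$ and $J_i:=[r_i,t_{i+1}]$. By (a$'$), the increments of $N$ after $r_i+\Delta$ are independent of $\sigma_iY_{r_i}$. So \eqref{eq:sum} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:blocks}
\Pi^*\le\E^*[vY_T]=\sum_i\E^*\big[\sigma_i(N_{t_{i+1}}-N_{r_i})(Y_{t_{i+1}}-Y_{r_i})\big]+O(\sqrt\Delta).
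\end{equation}
Fix $i$ with $a_i>0$ and put $w:=|\sigma_i|/a_i$. Let $\QQ_i$ be the law under $w\,d\QQ^*$ of the increments of $(N,N',\sgn(\sigma_i)Y)$ on $J_i$. Since $\sigma_i$ is $\cF_{t_i}$-measurable, (a$'$) and (b) show that both marginals of $\QQ_i$ are Brownian and that its covariance operator $K^{(i)}$ satisfies \eqref{eq:constraints}. The $i$th term in \eqref{eq:blocks} equals $\nu a_i\iint K^{(i)}_1$.

Under $w\,d\PP$ the same increments have the product law. Entropy decreases under measurable maps, and $\E[wM^*_T]=\E[w]=1$. Hence, by \eqref{eq:maxent},
\[
\frac12\|K^{(i)}\|_{\HS}^2\le\E\big[w\,(M^*_T\log M^*_T-M^*_T+1)\big]\le\|w\|_\infty\Ent(\QQ^*).
\]
Moreover, $\Psi^*\ge0$ implies $\gamma h_0\Ent(\QQ^*)\le\|v\|_{L^2}\sqrt T$. So the quantity $z$ of Lemma~\ref{lem:upper} is $O(1/\gamma)$ for $K^{(i)}$.

If $x\le\pi/2$, then $\gamma\le\pi^2/(2\log R)$, which is at most $1/2$ for large $R$. In this case \eqref{eq:end} and \eqref{eq:comp} give
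\[
\frac1{|J_i|}\iint K^{(i)}_1\,ds\,dt\le\Theta+O(\sqrt\gamma)\le\Theta+O\big((\log R)^{-1/2}\big).
\]
If $x>\pi/2$, the left-hand side is at most $1=\Theta$. Inserting these bounds into \eqref{eq:blocks}, we obtain
\[
\Pi^*\le\Theta\,\nu\sum_ia_i(t_{i+1}-t_i)+O\big(\sqrt\Delta+(\log R)^{-1/2}\big),
\]
which completes the proof.
\end{proof}

\end{document}
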